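# Runaway Exploration in Gaussian Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

*Gaussian policy gradients* (GPG) explore with covariance $\sigma_0^2e^{cH}$, where $H$ is the action Hessian of the critic. On-policy learning makes this definition circular, since the critic determines the policy and must also be its $Q$-function. We show that this requirement does not determine the critic, even in the linear quadratic regulator with no function approximation. For every stabilising gain with an invertible closed loop and all small $\sigma_0$, there is a second exact critic. Its exploration cost *grows* like $\log(1/\sigma_0)$, with an explicit constant. In scalar systems, such critics give equilibria of the actor and critic together whose return tends to $-\infty$ as $\sigma_0\to0$. We also find the asymptotically exact radius within which policy evaluation converges, and show that just beyond it the error can grow as a tower of exponentials. Finally, we prove that averaging the Hessian under the policy itself restores global convergence for small $\sigma_0$.

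## Introduction

*Expected policy gradients* (Ciosek and Whiteson 2018; 2020) integrate over the action in the actor update. Their Gaussian special case, GPG, moves the policy mean as *deterministic policy gradients* (DPG) do (Silver et al. 2014), and recomputes the covariance in each state as $\sigma_0^2e^{cH}$. It therefore explores more where the critic is convex and less where it is concave.

One attraction of GPG is that it is on-policy, so its critic can account for the cost of exploration. However, this creates a feedback loop. A region where the agent explores heavily has low value. The critic is then convex in the actions that lead there, and convexity calls for more exploration. The derivation of the exponential rule holds $H$ fixed, so it does not address this loop.

In this paper, we ask which critics are *self-consistent*, i.e., equal to the true $Q$-function of the policy they induce. We study the linear quadratic regulator (LQR). This should be the most favourable case, because it has an obvious self-consistent critic that is quadric and concave.

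Our first results show that there are others. Exploration can sustain itself, and the cost of doing so increases as the nominal noise $\sigma_0$ decreases. Updating the actor need not remove the effect. For an integrator, there is a continuum of self-consistent critics, with unbounded costs, for every choice of hyperparameters.

We then study the iteration that evaluates the policy. We determine how large an error in the critic must be to trigger divergence, and how fast the divergence can be. The analysis also yields a remedy that agrees with the original rule on quadric critics.

## Background

Consider states $s\in\mathbb R^n$, actions $a\in\mathbb R^d$, a discount $\gamma\in(0,1)$, and

$$s_{t+1}=As_t+Ba_t+w_t,\qquad r_t=-s_t^\top R_s s_t-a_t^\top R_a a_t .$$

Here $R_s,R_a\succ0$ and $B$ has rank $d$. The vectors $s_0,w_0,w_1,\dots$ are independent standard Gaussians. Any nondegenerate Gaussian process noise takes this form in suitable coordinates. We write $\varphi_W$ for the density of $\mathcal N(0,W)$, put $\varphi=\varphi_I$, and let $z$ be a standard Gaussian in $\mathbb R^d$.

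The policy mean is $\mu_s=Ks$. We call $K$ *admissible* if $L=A+BK$ is invertible and $\sqrt\gamma L$ has spectral radius below one. All gains below are admissible. Define $P$ and $N$ by

$$P=R_s+K^\top R_aK+\gamma L^\top PL,\qquad N=R_a+\gamma B^\top PB .$$

The deterministic policy $a=Ks$ has value function $V_0(s)=-s^\top Ps+\text{const}$. We denote its return by $J_0$ and its $Q$-function by $Q_0$, so that $\nabla_a^2Q_0=-2N$.

Given a critic $\hat Q$, GPG samples from $\mathcal N(Ks,\sigma_0^2e^{cH(s)})$, where $c>0$ and $0<\sigma_0\le1$. For a general critic, Ciosek and Whiteson obtain $H$ either by differentiating at the mean or by fitting a quadric to nearby actions. We cover both options by fixing $\eta\ge0$ and setting

$$H(s)=\mathbb E\,\nabla_a^2\hat Q(Ks+\eta z,s).$$

For $\eta>0$, Gaussian integration by parts shows that this is the Hessian of the least-squares quadric under $\mathcal N(Ks,\eta^2I)$.

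We write $\beta=\log(1/\sigma_0^2)$. The letter $C$ denotes positive constants that may change between occurrences. Unless stated otherwise, these and the constants in $O(\cdot)$ and $\asymp$ depend on the system, $K$, $c$ and $\eta$, but not on $\sigma_0$. Matrix norms are operator norms.

## Self-Consistent Critics

### The Fixed-Point Equation

For a bounded Borel function $D$, consider the critic obtained by looking one step ahead to $V_0-D$:

$$Q_D(a,s)=Q_0(a,s)-\gamma(\varphi*D)(As+Ba).$$

Let $\Omega=I+\eta^2BB^\top$ and $\psi=\varphi_\Omega$. The Hessian and covariance induced by this critic are

$$H_D(s)=-2N-\gamma B^\top\nabla^2(\psi*D)(Ls)\,B,\qquad \Sigma_D=\sigma_0^2e^{cH_D}. \tag{1}$$

Averaging $Q_D$ over the induced policy gives $V_0-\mathcal TD$, where

$$\mathcal TD=\operatorname{tr}(N\Sigma_D)+\gamma\mathcal P_{\Sigma_D}D,\qquad 
\mathcal P_\Sigma D(s)=\mathbb E\,(\varphi*D)\big(Ls+B\Sigma(s)^{1/2}z\big).$$

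Thus $Q_D\mapsto Q_{\mathcal TD}$ is one exact, synchronous *expected sarsa* backup (van Seijen et al. 2009).

For any bounded covariance $\Sigma(\cdot)$, admissibility gives $\gamma^t\mathbb E|s_t|^2\to0$. The true value function is therefore $V_0-D$, where $D$ is the unique bounded solution of $D=\operatorname{tr}(N\Sigma)+\gamma\mathcal P_\Sigma D$. Hence the self-consistent critics with bounded covariance correspond to the fixed points of $\mathcal T$. At a fixed point, the *exploration cost* is

$$J_0-J=\int d\rho(s)\operatorname{tr}(N\Sigma_D(s))=(\varphi*D)(0), \tag{2}$$

where $J$ is the return and $\rho=\sum_t\gamma^t\operatorname{Law}(s_t)$ is the occupancy measure.

One fixed point is constant:

$$\bar\Sigma=\sigma_0^2e^{-2cN},\qquad \bar D=\operatorname{tr}(N\bar\Sigma)/(1-\gamma).$$

We call $Q_{\bar D}$ the *quadric critic*. Its exploration cost is $O(\sigma_0^2)$.

### Relationship to Earlier Work

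The closest result is that of Asadi and Littman (2017), who exhibit a two-state MDP in which the Boltzmann backup has two fixed points for a range of temperatures. Values there are bounded by the reward scale. Our additional fixed points occur throughout a standard class of control problems, and their cost is unbounded.

In finite MDPs, a soft exploration rule with a small Lipschitz constant gives a unique fixed point (Perkins and Precup 2002; see also Melo, Meyn, and Ribeiro 2008). We show that a small $\sigma_0$ cannot play this role. For the LQR, policy gradients find the optimum (Fazel et al. 2018), as does actor-critic with a fixed covariance (Yang et al. 2019).

Other known failures have different causes. The divergence examples of Fairbank and Alonso (2012) use function approximation, and the displaced equilibrium of Gözel (2026) comes from a biased critic under partial observability. The extra Bellman solutions studied by You, Molu, and Abraham (2025) have unstable closed loops. Our additional critics are true $Q$-functions, and they exist even when the mean is the optimal controller.

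Mathematically, our equation resembles the thermal explosion problem $-\Delta u=\epsilon e^u$ (Gelfand 1959), whose large solutions in the plane concentrate at points (Nagasaki and Suzuki 1990). We borrow from that literature the concentrated ansatz and the normalisation of the exponential by its mass, but use none of its theorems.

## Analysis

We first construct additional self-consistent critics, then study the iteration of $\mathcal T$, and finally modify the rule. The longer proofs are in the supplement.

### A Second Critic

Define

$$W_j=\sum_{i=0}^jL^i(L^i)^\top,\qquad g(x)=\sum_{j\ge0}\gamma^j\varphi_{W_j}(L^jx),\qquad \mathcal Sg(x)=\mathbb E\,g(x+\eta Bz).$$

Then $g(0)$ is the occupancy density of the deterministic policy at the origin. Let $\Lambda>0$ be the largest eigenvalue of $-\gamma B^\top\nabla^2(\mathcal Sg)(0)B$.

**Theorem 1 (Self-Sustaining Exploration).** *For every admissible gain and all sufficiently small $\sigma_0$, there is a self-consistent critic with*

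$$J_0-J=\frac{g(0)}{c\Lambda}\,\beta+O(\beta^{2/3}),\qquad \operatorname{tr}\Sigma_D(0)\asymp\beta^{1+n/2}.$$

The induced policy is almost deterministic, except in a region of radius about $\beta^{-1/2}$ around the target state, where it takes very large random actions. Their cost makes a dip in the value function. The curvature of the dip is just enough to offset the factor $\sigma_0^2=e^{-\beta}$ and reproduce those actions. A smaller $\sigma_0$ thus requires a deeper dip.

### Equilibria of the Actor and Critic

Theorem 1 fixes the mean. In a scalar system, the expected GPG update of the gain is

$$\Delta=\int d\rho(s)\,s\,\nabla_aQ_D(a=Ks,s).$$

We call $(K,D)$ an *equilibrium* if $\mathcal TD=D$ and $\Delta=0$. The optimal gain $K^*$ and its quadric critic form an equilibrium, whose return tends to the optimal return $J^*$ as $\sigma_0\to0$.

**Theorem 2 (Spurious Equilibrium).** *Let $n=d=1$ and $A\ne0$. For all sufficiently small $\sigma_0$, GPG has an equilibrium with*

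$$|K-K^*|\ge1/C,\qquad J^*-J\asymp\log(1/\sigma_0).$$

*The constants depend only on the system, $c$ and $\eta$.*

### A Continuum of Critics

The preceding results need a small $\sigma_0$. No such condition is needed when $L=1$, which includes an integrator whose gain is initialised at zero.

**Theorem 3 (Periodic Critics).** *Let $n=d=1$ and $L=1$, and fix any $c$, $\sigma_0$ and $\eta$. For every sufficiently large real $\nu$, the operator $\mathcal T$ has a fixed point of period $2\pi/\nu$. As $\nu\to\infty$, its exploration cost is*

$$(1+o(1))\,\frac{\Omega\,e^{\Omega\nu^2/2}}{4c\gamma(1-\gamma)B^2}.$$

In particular, a zero Bellman residual gives no bound on the distance from the quadric critic.

### The Runaway Threshold

We now turn to the iteration $D_{k+1}=\mathcal TD_k$. Its behaviour is governed by

$$r=\sqrt{\frac{\pi e}{8}}\;\frac{\eta^2+\|B\|^{-2}}{c\gamma}.$$

**Lemma 1 (Curvature Bound).** *For bounded $\delta$ and all $s$, we have $c\|H_{\bar D+\delta}(s)+2N\|\le\|\delta\|_\infty/r$. Moreover, $c\,\lambda_{\max}(H_{\bar D+\ell}(0)+2N)$ can be made arbitrarily close to $1/r$ by smooth, compactly supported $\ell$ with $|\ell|\le1$.*

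*Proof.* For a unit vector $u$, let $b=Bu$ and $q=b^\top\Omega^{-1}b$. Then

$$b^\top\nabla^2\psi(y)\,b=\psi(y)\big((b^\top\Omega^{-1}y)^2-q\big).$$

This function has $L^1$ norm $q\,\mathbb E|\xi^2-1|=q\sqrt{8/(\pi e)}$, where $\xi\sim\mathcal N(0,1)$. The largest value of $q$ is $1/(\eta^2+\|B\|^{-2})$, so (1) gives the bound. For the second claim, take the maximising $u$ and let $\ell$ approximate the sign of $-b^\top\nabla^2\psi\,b$. ∎

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=e^{\operatorname{tow}(k)}$.

**Theorem 4 (Runaway Threshold).** *Fix an admissible gain.*

1. *If $\|D_0-\bar D\|_\infty<r\beta+r\log\frac{(1-\gamma)r}{\operatorname{tr}N}$, then $D_k\to\bar D$ uniformly at a geometric rate.*
2. *For every $\epsilon>0$, there are a number $\alpha_0$ and a smooth, compactly supported $\ell$ with $|\ell|\le1$, both independent of $\sigma_0$, with the following property. If $\alpha\ge\max\{\alpha_0,(1+\epsilon)r\beta\}$ and $D_0=\bar D+\alpha\ell$, then*
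$$(\varphi*D_k)(0)\ge\operatorname{tow}(k)\quad\text{for all }k\ge1.$$
3. *For every bounded $D_0$, there is a $k_0$ such that $\|D_k\|_\infty\le\operatorname{tow}(k+k_0)$ for all $k$.*

*Proof of parts 1 and 3.* The error $\delta_k=D_k-\bar D$ obeys

$$\delta_{k+1}=\operatorname{tr}\big(N(\Sigma_{D_k}-\bar\Sigma)\big)+\gamma\mathcal P_{\Sigma_{D_k}}\delta_k. \tag{3}$$

Put $x=\|\delta_k\|_\infty/r$. Lemma 1 and the identity $e^X-e^Y=\int_0^1e^{tX}(X-Y)e^{(1-t)Y}dt$ give

$$\|\Sigma_{D_k}(s)-\bar\Sigma\|\le\sigma_0^2xe^x. \tag{4}$$

Therefore

$$\|\delta_{k+1}\|_\infty\le\big(\gamma+\sigma_0^2e^x\operatorname{tr}N/r\big)\|\delta_k\|_\infty.$$

Under the hypothesis of part 1, the factor starts below one and never increases.

In general, we obtain $\|\delta_{k+1}\|_\infty\le e^{C(1+\|\delta_k\|_\infty)}$. For a large constant $y_*$, the numbers $y_k=\max\{y_*,2C(1+\|\delta_k\|_\infty)\}$ then satisfy $y_{k+1}\le e^{y_k}$. This proves part 3. Part 2 is proved in the supplement. ∎

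Hence the largest ball around $\bar D$ from which evaluation always converges has radius $(1+o(1))\,r\log(1/\sigma_0^2)$. The constant $r$ does not depend on $A$, the gain or the reward matrices. Doubling the safe radius requires squaring $\sigma_0$.

Part 2 also has a meaning that involves no choice of initialisation. In the $k$-step problem with terminal reward $V_0-D_0$, backward induction determines the self-consistent critics uniquely. The resulting policy has return at most $J_0-\operatorname{tow}(k)$, while its mean alone has return at least $J_0-\|D_0\|_\infty$.

### Averaging the Hessian under the Policy

All these effects arise because curvature measured at a fixed scale $\eta$ is used to choose noise of a much larger scale. This suggests fitting the quadric to the policy's own actions:

$$\Sigma(s)=\sigma_0^2\exp\!\Big(c\,\mathbb E\,\nabla_a^2Q_D\big(Ks+\Sigma(s)^{1/2}z,s\big)\Big). \tag{5}$$

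For quadric critics, this is the original rule. The averaged Hessian is the quantity that Nachum et al. (2018) use for gradient updates of the covariance. Part 1 below applies the familiar link between matrix exponentials and von Neumann entropy (Tsuda, Rätsch, and Warmuth 2005).

**Theorem 5 (Global Convergence).**

1. *For every bounded $D$ and every $s$, the function*
$$\Sigma\mapsto\mathbb E\,Q_D(Ks+\Sigma^{1/2}z,s)-\tfrac1{2c}\operatorname{tr}\big(\Sigma\log(\Sigma/\sigma_0^2)-\Sigma\big)$$
*attains its maximum over $\Sigma\succeq0$, and every maximiser solves (5).*
2. *Let $\sigma_0$ be sufficiently small, and replace $\Sigma_D$ in each backup by any Borel solution of (5). Then, for every bounded $D_0$,*
$$\|D_{k+1}-\bar D\|_\infty\le\tfrac{1+\gamma}{2}\|D_k-\bar D\|_\infty .$$
*In particular, $\bar D$ is the only bounded fixed point.*

*Proof.* The gradient of the first term in $\Sigma$ is $\frac12\mathbb E\nabla_a^2Q_D$ (Price 1958), which is bounded. The penalty grows superlinearly, so a maximum exists. It is not attained at a singular matrix, since adding $tI$ would gain order $t\log(1/t)$. The penalty has gradient $\frac1{2c}\log(\Sigma/\sigma_0^2)$, so stationarity gives (5).

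For part 2, write $\delta=D_k-\bar D$ and let $r_0$ be the value of $r$ at $\eta=0$. The bound of Lemma 1, with $r_0$, holds at every action and hence for the averaged Hessian. If $\|\delta\|_\infty\le r_0\beta/2$, then (4) gives $\|\Sigma-\bar\Sigma\|\le\sigma_0\|\delta\|_\infty/r_0$.

Otherwise $\|\delta\|_\infty\ge1$, because $\beta$ is large. Let $\kappa$ be the largest eigenvalue of $\Sigma(s)$. Take logarithms in (5) and integrate by parts twice along its eigenvector. Since $N\succ0$ and $\mathbb E|\xi^2-1|<1$,

$$\log(\kappa/\sigma_0^2)\le c\gamma\|\delta\|_\infty/\kappa.$$

Thus either $\kappa\le\sigma_0$ or $\kappa\le2c\gamma\|\delta\|_\infty/\beta$. In all cases,

$$\|\Sigma(s)-\bar\Sigma\|\le\max\{\sigma_0/r_0,\ \sigma_0,\ 2c\gamma/\beta\}\,\|\delta\|_\infty .$$

The coefficient tends to zero with $\sigma_0$, and (3) completes the proof. ∎

## Conclusions

We showed that Hessian-exponential exploration does not determine its own on-policy critic, even in the LQR. It admits additional exact critics, equilibria of arbitrarily low return, and divergence at a tower rate beyond a sharp logarithmic threshold. Fitting the Hessian at a fixed radius prevents none of these. For small $\sigma_0$, fitting it under the policy makes the critic unique and globally attracting.

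These results concern on-policy critics and unbounded actions. They do not conflict with the experiments of Ciosek and Whiteson (2018), which change only the exploration of deep DPG, whose critic evaluates the mean policy. We do not claim that the additional fixed points attract learning. Whether Theorem 1 holds for every $\sigma_0$ remains open.

## Supplement

We prove the three existence theorems and then the divergence claim of Theorem 4. The existence proofs share one observation.

**Observation 1.** *Let $\mathcal V$ be a nonempty compact convex subset of a locally convex Hausdorff space, and let $\mathcal I$ be a finite product of intervals $[l_i,u_i]$. Let $v^+:\mathcal V\times\mathcal I\to\mathcal V$ and $F_i:\mathcal V\times\mathcal I\to\mathbb R$ be continuous. Then there is a point $(v,x)$ at which $v^+=v$ and, for each $i$, one of the following holds: $F_i=0$; $x_i=l_i$ and $F_i<0$; or $x_i=u_i$ and $F_i>0$.*

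*Proof.* Map $(v,x)$ to $v^+$ and the point of $\mathcal I$ nearest to $x+F$. This is a continuous self-map of a compact convex set, so it has a fixed point by the Schauder–Tychonoff theorem. ∎

### Proof of Theorem 1

Let $\|v\|_4$ be the maximum of the sup norms of $v,\nabla v,\nabla^2v,\nabla^3v$ and the Lipschitz constant of $\nabla^3v$.

**Step 1: The resolvent.** Define

$$G(x,y)=\sum_{j\ge0}\gamma^j\varphi_{W_j}(L^jx-y),\qquad \mathcal Gf(x)=\int G(x,y)f(y)\,dy.$$

Then $G(\cdot,0)=g$. For bounded $f$, convolving term by term gives

$$\mathcal Gf=\varphi*\big(f+\gamma(\mathcal Gf)\circ L\big). \tag{6}$$

Since $W_j\succeq I$ and $W_j\succeq L^j(L^j)^\top$, the matrices $W_j^{-1/2}$ and $W_j^{-1/2}L^j$ have norm at most one. Differentiating term by term therefore gives

$$\|G(\cdot,y)\|_4\le C,\qquad \|G(\cdot,y)-g\|_4\le C|y|,\qquad \|\mathcal Gf\|_4\le C\|f\|_\infty. \tag{7}$$

**Step 2: The map.** Let $\mathcal V$ be the set of even functions with $\|v\|_4\le\zeta$, where $\zeta>0$ is a small constant. By Arzelà–Ascoli, this convex set is compact in $C^3_{\rm loc}$. Put $m_*=1/(c\Lambda)$. For $v\in\mathcal V$ and $m\in[m_*/2,2m_*]$, define

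$$
\begin{aligned}
U&=\beta m(g+v), & H(s)&=-2N-\gamma B^\top\nabla^2(\mathcal SU)(Ls)B,\\
Z&=\int_{|s|\le1}\operatorname{tr}\big(N\sigma_0^2e^{cH(s)}\big)ds, & \Sigma&=\frac{\beta m}{Z}\,\sigma_0^2e^{cH},
\end{aligned}
$$

and

$$f(s)=\operatorname{tr}(N\Sigma(s))+\gamma\,\mathbb E\big[U(Ls+B\Sigma(s)^{1/2}z)-U(Ls)\big].$$

We apply Observation 1 to $v^+=\mathcal Gf/(\beta m)-g$ and $F_1=\log(\beta m/Z)$.

**Step 3: Concentration.** The function $\mathcal Sg$ is a positive combination of functions $h(x)=e^{-x^\top\Gamma x/2}$ with $\Gamma\succeq0$, and its first term is $\psi$. Each such $h$ satisfies

$$\nabla^2h(x)-\nabla^2h(0)=(1-h(x))\Gamma+h(x)\Gamma xx^\top\Gamma\succeq(1-h(x))\Gamma.$$

Keeping only the first term gives

$$\nabla^2\mathcal Sg(x)-\nabla^2\mathcal Sg(0)\succeq C^{-1}\min(|x|^2,1)I.$$

Also, every even function $u$ satisfies $\|\nabla^2u(x)-\nabla^2u(0)\|\le C\|u\|_4\min(|x|^2,1)$. Apply this to $\mathcal Sg$ and $\mathcal Sv$. Since $L$ is invertible and $B$ has rank $d$, for small $\zeta$ we obtain

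$$-C\beta|s|^2I\preceq c\big(H(s)-H(0)\big)\preceq-C^{-1}\beta\min(|s|^2,1)I.$$

The map $X\mapsto\operatorname{tr}e^X$ is monotone, and $\operatorname{tr}(NX)\asymp\operatorname{tr}X$ for $X\succeq0$. Hence $Z\asymp\beta^{-n/2}\sigma_0^2\operatorname{tr}e^{cH(0)}$. It follows that $\operatorname{tr}\Sigma(0)\asymp\beta^{1+n/2}$ and

$$\operatorname{tr}\Sigma(s)\le C\beta^{1+n/2}e^{-\beta\min(|s|^2,1)/C}, \tag{8}$$

$$F_1=\beta\big(1-cm\Lambda+O(\|v\|_4)\big)+O(\log\beta). \tag{9}$$

**Step 4: Invariance and continuity.** Take $\beta$ large. For $|s|\ge\beta^{-1/3}$, (8) gives $\operatorname{tr}\Sigma(s)\le\beta^{-2}$. Since $\|U\|_4\le C\beta$, a second-order Taylor bound gives $|f(s)|\le C/\beta$ there.

On the ball $|s|\le\beta^{-1/3}$, the function $\operatorname{tr}(N\Sigma)/(\beta m)$ is nonnegative and has integral $1-O(\beta^{-3})$. The other term of $f/(\beta m)$ is bounded by $C$, so its $L^1$ norm on this ball is $O(\beta^{-n/3})$. By (7),

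$$\|v^+\|_4\le C\beta^{-1/3}. \tag{10}$$

As $f$ and $v^+$ are even, we have $v^+\in\mathcal V$.

For fixed $\beta$, convergence of $(v,m)$ implies bounded pointwise convergence of $H$, $\Sigma$ and $f$. Dominated convergence then gives convergence of $F_1$ and pointwise convergence of $v^+$. On the compact set $\mathcal V$, pointwise convergence implies convergence in $C^3_{\rm loc}$. Both maps are therefore continuous.

**Step 5: The fixed point.** By (9), for small $\zeta$ and large $\beta$, the function $F_1$ is positive at $m=m_*/2$ and negative at $m=2m_*$. Observation 1 thus gives a point with $v^+=v$ and $F_1=0$. At this point $U=\mathcal Gf$ and $\Sigma=\sigma_0^2e^{cH}$.

Set $D=f+\gamma U\circ L$. By (6), $\varphi*D=U$, so $H=H_D$ and $\Sigma=\Sigma_D$. The definition of $f$ now reads $D=\mathcal TD$. Finally, (9) and (10) give $m=m_*+O(\beta^{-1/3})$. The exploration cost is therefore $U(0)=\beta m_*g(0)+O(\beta^{2/3})$. ∎

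### Proof of Theorem 2

Replacing $(A,K)$ by $(-A,-K)$ preserves $\mathcal T$ on even functions and changes only the sign of $\Delta$. We may therefore assume $A>0$. Parametrise the gain by $L$. Primes denote derivatives in $L$, and a subscript $x$ denotes a spatial derivative.

**Step 1: An interval of gains.** We have

$$P(L)=\frac{R_s+R_a(L-A)^2/B^2}{1-\gamma L^2}.$$

Since $P(-L)>P(L)$ for $L>0$ and $P'(0)<0$, the optimal value $L^*$ lies in $(0,\gamma^{-1/2})$.

Let $\omega(L)=g(0)=\sum_j\gamma^j(2\pi W_j)^{-1/2}$. On this interval, $\omega$ is continuously differentiable, $\omega'<0$, and $\omega\ge(2\pi)^{-1/2}$. Hence $(N\omega)'(L^*)<0$, while $N\omega\to\infty$ as $L\to\gamma^{-1/2}$. We can thus choose

$$L^*<L_-<L_+<\gamma^{-1/2}\quad\text{with}\quad (N\omega)'(L_-)<0<(N\omega)'(L_+).$$

**Step 2: The joint fixed point.** Differentiating the equation for $P$ gives $\nabla_aQ_0(Ks,s)=-B(1-\gamma L^2)P's$. Summing the recursion for $\mathbb Es_t^2$ gives

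$$(1-\gamma L^2)\int s^2d\rho=\frac1{1-\gamma}+\gamma B^2\int\Sigma\,d\rho.$$

By (2) and $N'=\gamma B^2P'$, a self-consistent critic with $U=\varphi*D$ therefore has $\Delta=BF_2$, where

$$F_2=-\frac{P'}{1-\gamma}-\frac{N'}{N}U(0)-\gamma\int s\,U_x(Ls)\,d\rho(s). \tag{11}$$

Run the construction of Theorem 1 with $L\in[L_-,L_+]$ as a further variable and $m\in[\frac12\min m_*,2\max m_*]$. All its estimates are uniform on this range. Define $F_2$ by (11), with $\rho$ the occupancy measure of the policy $\mathcal N(Ks,\Sigma(s))$.

For fixed $\beta$, the covariance is bounded and depends continuously on $(v,m,L)$, locally uniformly in $s$. Coupling trajectories through the same noise and using dominated convergence shows that $F_2$ is continuous.

Take the point given by Observation 1 for $(F_1,F_2)$. As before, $F_1=0$ there, the critic is self-consistent, and $\|v\|_4\le C\beta^{-1/3}$. It remains to show that $F_2=0$.

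**Step 3: The limiting update.** Every $s_t$ has density at most one, so (8) gives $\mathbb E\sqrt{\Sigma(s_t)}\le C\beta^{1/4}$. Since $\gamma L_+<1$, the recursion for $s_t$ gives $\int|s|\,d\rho\le C\beta^{1/4}$. Consequently,

$$\int s\,v_x(Ls)\,d\rho=O(\beta^{-1/12}).$$

The transition laws with and without exploration differ in total variation by at most $\min(1,C\Sigma(s))$. By (8), this has expectation $O(\beta^{-1/3})$ at each step. Thus $\rho$ is within $O(\beta^{-1/3})$ in total variation of $\rho_0=\sum_i\gamma^i\mathcal N(0,W_i)$. The function $xg_x(x)$ is bounded, so we may replace $\rho$ by $\rho_0$ in the term involving $g$.

Using $W_j+L^{2j+2}W_i=W_{i+j+1}$, a Gaussian integral gives

$$\gamma\int s\,g_x(Ls)\,d\rho_0=-\frac1{\sqrt{2\pi}}\sum_{i,j\ge0}\gamma^{i+j+1}\frac{L^{2j+1}W_i}{W_{i+j+1}^{3/2}}=\omega'.$$

The last equality holds because $W_k=1+L^2W_{k-1}$ implies $W_k'=2\sum_{i+j+1=k}L^{2j+1}W_i$. Substituting into (11),

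$$\frac{F_2}{\beta m}=-\frac{(N\omega)'}{N}+O(\beta^{-1/12}).$$

For large $\beta$, this is positive if $L=L_-$ and negative if $L=L_+$. Both boundary cases of Observation 1 are excluded, so $F_2=0$. Finally, $|K-K^*|\ge(L_--L^*)/|B|$, the difference $J^*-J_0$ is bounded, and $J_0-J\asymp\beta$. ∎

### Proof of Theorem 3

Constants in this proof may depend on $\sigma_0$. Put $\theta=\nu s$. For an even function $u$ of period $2\pi$ in $\theta$, write $\hat u_j=\frac1{2\pi}\int_{-\pi}^{\pi}u\cos j\theta\,d\theta$. For such a function $D$, equation (1) becomes

$$\log(\Sigma_D/\bar\Sigma)=2\sum_{j\ge1}\epsilon_j\hat D_j\cos j\theta,\qquad \epsilon_j=c\gamma B^2j^2\nu^2e^{-\Omega j^2\nu^2/2}. \tag{12}$$

Let $\mathcal V$ be the set of even, $2\pi$-periodic, 1-Lipschitz functions of $\theta$ bounded by one, with the uniform topology. For $v\in\mathcal V$ and $m\in[\Omega\nu^2/4,\Omega\nu^2]$, set

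$$\Sigma=\bar\Sigma e^{m\cos\theta+v},\qquad f=N\Sigma,$$

and let $D$ be the bounded solution of $D=f+\gamma\mathcal P_\Sigma D$. This equation is a contraction, so $D$ is nonnegative, even, periodic and continuous in $(v,m)$.

Since $|\hat D_j|\le\hat D_0$, we have $\varphi*D=(1+O(e^{-\nu^2/2}))\hat D_0$ uniformly. The same estimate then holds for $\mathcal P_\Sigma D$. Moreover, $f$ concentrates at $\theta=0$ as $\nu\to\infty$. Uniformly in $(v,m)$, it follows that

$$\hat D_1\sim\hat f_0\asymp e^m/\sqrt m,\qquad \hat D_0\sim\hat f_0/(1-\gamma).$$

Define

$$v^+=m\sum_{j\ge2}\frac{\epsilon_j\hat D_j}{\epsilon_1\hat D_1}\cos j\theta,\qquad F_1=\log\frac{m}{2\epsilon_1\hat D_1}.$$

Both $v^+$ and its derivative in $\theta$ are $O(\nu^2e^{-3\Omega\nu^2/2})$, so $v^+\in\mathcal V$ for large $\nu$. Also,

$$F_1=\Omega\nu^2/2-m+O(\log\nu),$$

which is positive at the lower endpoint and negative at the upper one. Observation 1 gives a point with $v^+=v$ and $m=2\epsilon_1\hat D_1\sim\Omega\nu^2/2$. By (12), $\Sigma_D=\Sigma$ there, so $\mathcal TD=D$. The exploration cost is

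$$(\varphi*D)(0)\sim\hat D_0\sim\frac{m}{2\epsilon_1(1-\gamma)},$$

which is the stated expression. ∎

### Proof of Theorem 4, Part 2

The idea is that a large, localised error must have large curvature somewhere, which the next backup exponentiates. For $R\ge1$, call $\delta$ *$R$-localised* if

$$\|\delta\|_\infty\le e^{R^2}\qquad\text{and}\qquad|\delta(s)|\le e^{-|s|/R}\ \text{ for }|s|\ge R.$$

**Lemma 2 (One Step of Runaway).** *There are constants $C_1$ and $C$ with the following property. Let $\delta$ be $R$-localised, with $\delta\ge-M$ and $\psi*\delta\le M$, where $M\ge\max(R^2,\bar D,3)$. Put*

$$\delta^+=\mathcal T(\bar D+\delta)-\bar D,\qquad Y=\max_{|x|\le C_1R}\lambda_{\max}\big(-c\gamma B^\top\nabla^2(\psi*\delta)(x)B\big).$$

*Then:*

- *(a) $\delta^+\ge-M$, and $\delta^+$ is $C\sqrt M$-localised.*
- *(b) Both $(\varphi*\delta^+)(0)$ and $(\psi*\delta^+)(0)$ are at least $M^{-n}e^{Y-\beta-CR^2}-M$.*
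- *(c) If $\sup\psi*\delta=M$, then $Y\ge M/(CR^2)$.*

*Proof.* Write $H$ and $\Sigma$ for the Hessian and covariance of $\bar D+\delta$. By (3) and $M\ge\bar D$,

$$\delta^+\ge\operatorname{tr}(N\Sigma)-M. \tag{13}$$

The function $\delta+M$ is nonnegative and satisfies $\psi*(\delta+M)\le2M$. Its integral over any unit cube is therefore at most $CM$. Summing over cubes bounds the second and third derivatives of $\psi*\delta$ by $CM$. Hence $H$ is $CM$-Lipschitz, $\|\Sigma\|\le e^{CM}$, and $\|\delta^+\|_\infty\le e^{CM}$.

Next, let $\chi$ be $\psi$, a second partial derivative of $\psi$, or a density $\varphi_{I+BXB^\top}$ with $0\preceq X\preceq2I$. In each case $|\chi(y)|\le Ce^{-|y|^2/C}$. Splitting the convolution at $|y|=|x|/2$ gives

$$|(\chi*\delta)(x)|\le Ce^{-|x|/(2R)}+Ce^{R^2-|x|^2/C}\le e^{-|x|/(3R)}\quad\text{for }|x|\ge C_1R, \tag{14}$$

provided $C_1$ is large.

For $|Ls|\ge C_1R$, it follows that $\|\Sigma(s)-\bar\Sigma\|\le Ce^{-|Ls|/(3R)}$. Enlarging $C_1$ ensures $\Sigma(s)\preceq2I$ there. We can then apply (14) to the second term of (3) as well, obtaining $|\delta^+(s)|\le Ce^{-|Ls|/(3R)}$. Since $L$ is invertible and $R\le\sqrt M$, this proves (a).

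For (b), let $x$ attain $Y$. On the ball of radius $1/M$ around $L^{-1}x$, the Lipschitz bound gives $\lambda_{\max}(cH)\ge Y-C$. Thus $\operatorname{tr}(N\Sigma)\ge e^{Y-\beta-C}$ on this ball, where also $\varphi,\psi\ge e^{-CR^2}$. Integrating (13) proves (b).

For (c), maximise

$$(\psi*\delta)(x)+\frac{M|x|^2}{2(C_1R)^2}$$

over $|x|\le C_1R$. By (14), $\psi*\delta$ attains its supremum $M$ inside this ball, while the displayed function is at most $1+M/2<M$ on the boundary. The maximiser is therefore interior, and there $\nabla^2(\psi*\delta)\preceq-M(C_1R)^{-2}I$. This proves (c). ∎

We can now prove part 2. By Lemma 1, choose $\ell$ with

$$c\,\lambda_{\max}\big(H_{\bar D+\ell}(0)+2N\big)\ge\frac{1+\epsilon/2}{(1+\epsilon)r}.$$

The left side does not depend on $\sigma_0$. Put $M_0=\alpha$, and $M_k=\sup\psi*\delta_k$ for $k\ge1$. We claim that, for large $\alpha_0$ and all $k\ge0$, Lemma 2 applies to $\delta_k$ with $M=M_k$, and

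$$\min\{(\varphi*\delta_{k+1})(0),\,M_{k+1}\}\ge e^{\sqrt{M_k}}. \tag{15}$$

For $k=0$, the function $\delta_0=\alpha\ell$ is $\sqrt{\log\alpha}$-localised, and $\bar D\le\operatorname{tr}N/(1-\gamma)\le\alpha$. Since $\beta\le\alpha/((1+\epsilon)r)$, the choice of $\ell$ gives

$$Y-\beta\ge\frac{\epsilon\alpha}{2(1+\epsilon)r}.$$

Lemma 2(b) then yields (15).

For $k\ge1$, the induction hypothesis gives $\alpha\le M_{k-1}\le\log^2M_k$. By Lemma 2(a), $\delta_k\ge-M_k$, and $\delta_k$ is $R$-localised with $R^2\le C\log^2M_k\le M_k$. So the lemma applies again. Also $\beta\le C\log^2M_k$. Parts (b) and (c) bound the left side of (15) from below by

$$M_k^{-n}\exp\Big(\frac{M_k}{C\log^2M_k}-C\log^2M_k\Big)-M_k.$$

This exceeds $e^{\sqrt{M_k}}$ because $M_k\ge\alpha_0$, which completes the induction.

Finally, put $y_k=M_k^{1/4}$ and take $\alpha_0\ge4^4$. By (15), $y_{k+1}\ge e^{y_k^2/4}\ge e^{y_k}$, so $y_k\ge\operatorname{tow}(k)$. Since $\bar D\ge0$,

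$$(\varphi*D_{k+1})(0)\ge e^{y_k^2}\ge\operatorname{tow}(k+1).\qquad∎$$
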